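# Which Scoring Rules Are Complete for Minimal Peer Prediction?

Claude

*Autonomous unpublished manuscript*

The classical peer prediction method turns a scoring rule and a belief model into a minimal mechanism. Frongillo and Witkowski showed that every minimal mechanism arises this way if the rule may be chosen freely. We fix the rule and ask which truthful mechanisms it generates, up to positive-affine transformations, as the belief model varies. For continuous strictly proper rules, the answer changes at four signals. With three signals, the logarithmic rule generates every truthful mechanism, and no bounded rule does. With four or more, no finite list of rules suffices, and bounded rules are rigid: a rule that generates all mechanisms of a bounded rule is a positive-affine transformation of it. We also characterize the mechanisms common to all rules. Finally, if posteriors may leave the simplex and range over its affine hull, one smooth rule generates everything. With $m$ signals and $N$ peer outcomes, such a rule exists if and only if $m\le N+1$.

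Additional Key Words and Phrases: Peer Prediction, Proper Scoring Rules, Power Diagrams, Bregman Voronoi Diagrams

## 1. INTRODUCTION

A platform that collects ratings or labels often has no way to check them. Peer prediction mechanisms therefore pay each participant by comparing her report with that of a peer. The classical method of Miller et al. [2005] has two ingredients. A *belief model* says what a participant with each signal expects her peer to report, and a *strictly proper scoring rule* scores this forecast against the actual report. Any such rule makes honesty an equilibrium, so the choice among the quadratic, spherical, and logarithmic rules can look like a matter of taste.

Frongillo and Witkowski [2017], building on property elicitation [Lambert and Shoham 2009], identify minimal mechanisms with power diagrams. They order peer prediction methods by *expressiveness*, meaning inclusion between the sets of mechanisms that the methods produce. The classical method is at the top of this order, by the correspondence between power diagrams and Bregman Voronoi diagrams [Boissonnat et al. 2010]. Their representation, however, lets the scoring rule depend on the mechanism, and it allows posteriors outside the simplex. For a fixed rule, they show that the quadratic rule covers the mechanisms whose cells meet in a single interior point, and they give a four-signal diagram that it misses.

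Later work uses this geometry to recognize implementable belief constraints [Borgwardt and Frongillo 2017] and to study multi-task mechanisms [Zheng et al. 2021]. For binary signals, Kong et al. [2016] tune the scoring rule so that truth-telling pays more than the other informative equilibria. To our knowledge, the scoring rules themselves have not been compared by expressiveness. Can one rule do everything that another does? Can one rule do everything?

Geometrically, we are asking which finite point sets can be scaled and translated onto a fixed convex surface. For the vertices of a simplex and a smooth closed convex surface, this is always possible [Gromov 1969; Kramer and Németh 1975], and we borrow the topological arguments behind that fact. The surface of a scoring rule, however, has only nonnegative normals, and the rows of a mechanism may be affinely dependent. These two differences are what distinguish one rule from another.

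**Our Results.** Throughout, rules are continuous and strictly proper, mechanisms are truthful for some belief model, and we work up to positive-affine transformations. In Section 3, we show that the mechanisms generated by every rule are exactly the nondegenerate ones, which Frongillo and Witkowski obtained from the quadratic rule. In Section 4, we show that with three signals the logarithmic rule is complete, and strictly more expressive than every bounded rule.

Section 5 contains our main result. With four or more signals, a bounded rule is dominated only by its own positive-affine transformations. In particular, the quadratic, spherical, and logarithmic rules are pairwise incomparable. Moreover, every finite list of rules misses an open set of mechanisms.

In Section 6, we allow posteriors in the affine hull of the simplex, as Frongillo and Witkowski do, and determine exactly when a complete rule exists. It always does in the standard model. In geometric terms, we construct one Bregman divergence on $\mathbb R^d$ whose Voronoi diagrams include every power diagram with at most $d+2$ nonempty cells.

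## 2. PRELIMINARIES

In this section, we fix the model and define the order on scoring rules.

### 2.1. Mechanisms

An agent reports one of $m\ge2$ signals and is scored against one of $N\ge2$ outcomes. In the standard model the outcome is a peer's report, so $N=m$. With $k$ peers, $N=m^k$. Beliefs lie in the simplex $\Delta\subset\mathbb R^N$ with vertices $e_1,\dots,e_N$. A belief is *interior* if it has full support. We write $\mathbf 1$ for the all-ones vector.

*Definition 2.1.* A *mechanism* is a real $m\times N$ payment matrix with rows $M_1,\dots,M_m$ such that each report $s$ is the unique maximizer of $p\cdot M_s$ for some $p\in\Delta$. The set of such $p$ is the *cell* of $s$.

These are the matrices that are strictly truthful for at least one belief model. They form an open set.

A *strip mechanism* is given by thresholds $0<t_1<\dots<t_{m-1}<1$ and steps $c_s>0$, through
$$M_1=0,\qquad M_{s+1}=M_s+c_s(e_1-t_s\mathbf 1).$$
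Its cells are the strips cut out by the hyperplanes $p(1)=t_s$.

### 2.2. Scoring Rules

*Definition 2.2.* A *rule* is a continuous map $R:\Delta\to[-\infty,\infty)^N$ such that $R(p,j)$ is finite whenever $p(j)>0$, and
$$D(p,q):=p\cdot R(p)-p\cdot R(q)>0\quad\text{for all }q\ne p,$$
where $0\cdot(-\infty)=0$. It is *bounded* if all scores are finite, and *steep* if $R(p,j)=-\infty$ whenever $p(j)=0$.

The quadratic rule $2p-|p|^2\mathbf 1$ and the spherical rule $p/|p|$ are bounded. The logarithmic rule $R(p,j)=\ln p(j)$ is steep. As usual [Gneiting and Raftery 2007], we use the expected score and its conjugate,
$$G(p)=p\cdot R(p),\qquad F(u)=\max_{p\in\Delta}\{p\cdot u-G(p)\}\quad(u\in\mathbb R^N).$$
Appendix A proves the following routine facts.

LEMMA 2.3. *Let $R$ be a rule.*

1. *$R$ is bounded above, and no three distinct finite score vectors $R(p)$ are collinear.*
2. *If $p_k\to p$, $q_k\to q$, and $D(p_k,q_k)\to0$, then $p=q$.*
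3. *$F$ is convex and $C^1$, and $\nabla F(u)$ is the unique maximizer. Also $F(u+c\mathbf 1)=F(u)+c$. If $R(p)$ is finite, then $F(R(p))=0$ and $\nabla F(R(p))=p$.*
4. *If $F(u)=0$ and $p=\nabla F(u)$ is interior, then $u=R(p)$.*
5. *If $R$ is steep, then $\nabla F(u)$ is always interior.*

### 2.3. Expressiveness

*Definition 2.4.* A rule $R$ *generates* $M$ if there are posteriors $p^1,\dots,p^m\in\Delta$, a scale $\alpha>0$, and $f\in\mathbb R^N$ with
$$R(p^s)=\alpha M_s+f\quad\text{for all }s.\tag{1}$$
Let $\mathcal M(R)$ be the set of mechanisms that $R$ generates. We write $R\succeq R'$ if $\mathcal M(R)\supseteq\mathcal M(R')$, and call $R$ *complete* if it generates every mechanism.

This is the order of Frongillo and Witkowski [2017, Section 6], applied to the classical method with a fixed rule. As in their model, the posteriors need not come from a common prior. Note that Eq. 1 places $p^s$ in the cell of $s$.

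### 2.4. Extended Rules

When working beyond the simplex, we identify its affine hull isometrically with $\mathbb R^d$, where $d=N-1$, and put the origin at the uniform belief. Payment vectors then become affine functions, and we write row $s$ as $\ell_s(p)=x_s\cdot p-h_s$. An *extended mechanism* is a tuple of $m$ affine functions, each uniquely maximal somewhere in $\mathbb R^d$.

An *extended rule* is given by a differentiable strictly convex $G:\mathbb R^d\to\mathbb R$. Its score at $p$ is the affine function $T_p$ tangent to $G$ at $p$. It generates a mechanism if Eq. 1 holds with $T_{p^s}$ on the left and *sites* $p^s\in\mathbb R^d$. Its restriction to $\Delta$ is a bounded rule. Up to an additive constant, $G(p)=|p|^2$ gives the quadratic rule.

## 3. THE MECHANISMS COMMON TO ALL RULES

Call a mechanism *nondegenerate* if its rows are affinely independent and all reports tie at some interior belief $y$. For $N=m$, this is the hypothesis of Theorems 4.1 and 6.2 of Frongillo and Witkowski [2017]. It holds for Output Agreement, and for the 1/p Mechanism and the Shadowing Method with interior parameter $y$.

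For such a mechanism we can look for posteriors near $y$, where the global shape of the rule is irrelevant. This half of the next theorem adapts the inscribed-simplex theorem of Gromov [1969]. The other half shows that the choice of rule matters for every other mechanism.

THEOREM 3.1. *A mechanism is generated by every rule if and only if it is nondegenerate. In that case, the posteriors can be taken interior and arbitrarily close to $y$.*

PROOF. Translate so that $M_1=0$, and let $E$ be the span of the rows.

Suppose $M$ is nondegenerate, so $y\perp E$. For $g\in E$, let $\Phi(g)=F(R(y)+g)$. Taking $p=y$ in the definition of $F$ gives $\Phi(g)\ge0$, and by Lemma 2.3(4) equality holds only at $g=0$. Convexity then gives $\nabla\Phi(g)\cdot g\ge\Phi(g)>0$ for $g\ne0$.

Fix a small $r>0$. Since $M_2,\dots,M_m$ is a basis of $E$, we can define $V_\alpha(g)\in E$ by
$$V_\alpha(g)\cdot M_s=\frac{\Phi(g+\alpha M_s)-\Phi(g)}{\alpha},\qquad s=2,\dots,m.$$
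As $\alpha\to0$, this field converges to $\nabla\Phi$ uniformly on $|g|\le r$. For small $\alpha$ it therefore points outward on the sphere $|g|=r$, and by Brouwer's theorem it vanishes at some $g$ in the ball. The vectors
$$u_s=R(y)+g+\alpha M_s-\Phi(g)\mathbf 1$$
then satisfy $F(u_s)=0$. For small $r$ and $\alpha$, the beliefs $p^s=\nabla F(u_s)$ are close to $y$, hence interior. Lemma 2.3(4) gives $u_s=R(p^s)$.

Conversely, suppose every rule generates $M$. For positive definite $B$, the map $R(p)=B^{-1}p/\sqrt{p\cdot B^{-1}p}$ is a rule by the Cauchy–Schwarz inequality. Write $\langle u,v\rangle_B=u\cdot Bv$, and put $z=-f/\alpha$ in Eq. 1. Then
$$\|M_s-z\|_B\text{ is independent of }s,\qquad B(M_s-z)\ge0.\tag{2}$$

Suppose the rows have an affine dependence $\sum_s\gamma_sM_s=0$, $\sum_s\gamma_s=0$. Choose one with minimal support $S$, and note that $|S|\ge3$. Eq. 2 gives $\sum_s\gamma_s\|M_s\|_B^2=0$ for every positive definite $B$. Hence $\sum_s\gamma_s\varphi(M_s)=0$ for every quadratic polynomial $\varphi$.

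Take distinct $a,b,c\in S$. By minimality, there are affine functions equal to 1 at $M_a$ and vanishing on the rows in $S\setminus\{a,b\}$ and in $S\setminus\{a,c\}$, respectively. Taking $\varphi$ to be their product gives $\gamma_a=0$, a contradiction. So the rows are affinely independent.

Finally, suppose no interior belief is orthogonal to $E$. By Stiemke's alternative, $E$ contains a nonzero $v\ge0$. Choose $B$ so that the rows form a regular simplex, with centroid $\bar M$. Both $z$ and $\bar M$ are equidistant from the rows, so $z-\bar M$ is $B$-orthogonal to $E$. Thus
$$\langle v,M_s-\bar M\rangle_B=v\cdot B(M_s-z)\ge0.$$
These numbers sum to zero, so they all vanish. The vectors $M_s-\bar M$ span $E$, so $v=0$, a contradiction. □

With two signals every mechanism is nondegenerate, so every rule is complete.

## 4. THREE SIGNALS

Consider a strip mechanism with thresholds $0.1$ and $0.9$. Under the quadratic rule, posteriors of adjacent cells are mirror images. The middle posterior would need both $p(1)\le0.2$ and $p(1)\ge0.8$, so the quadratic rule is not complete.

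A steep rule never runs out of room in this way. From any score vector, we can follow a chord in a prescribed direction until we reach another score vector. The next lemma describes the length of this chord.

LEMMA 4.1. *Let $F$ be convex and $C^1$, with no three collinear zeros. Let $v$ satisfy $F(u+tv)\to\infty$ as $t\to\infty$, for every $u$. On the set where $F(u)=0$ and $\nabla F(u)\cdot v\le0$, let $\lambda(u)$ be the largest $t\ge0$ with $F(u+tv)=0$. Then $\lambda$ is continuous, and $\lambda(u)=0$ exactly when $\nabla F(u)\cdot v=0$.*

PROOF. The function $\varphi(t)=F(u+tv)$ is convex, vanishes at 0, and tends to infinity. If $\varphi'(0)<0$, it has a positive zero. If $\varphi'(0)=0$, a positive zero would make it vanish on an interval, which is excluded. In either case $\varphi<0$ on $(0,\lambda)$ and $\varphi>0$ beyond $\lambda$. At any fixed $t$, these strict inequalities survive small changes in $u$, which gives continuity. □

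THEOREM 4.2. *Let $m=3$. Every steep rule is complete. Conversely, a complete rule has $R(e_i,j)=-\infty$ for all $i\ne j$.*

PROOF. Let $R$ be steep and let $M$ be a mechanism. Its rows are not collinear, since each is uniquely optimal somewhere. If all three reports tie at an interior belief, Theorem 3.1 applies, so assume they do not.

Let $C_s$ be the convex set of interior beliefs at which $s$ is weakly optimal. These three nonempty, relatively closed sets cover a connected set. So one of them, say $C_1$, meets both others. Take $p'\in C_1\cap C_2$ and $p''\in C_1\cap C_3$.

By Lemma 2.3, the zeros of $F$ are exactly the finite score vectors. For $s=2,3$, Lemma 4.1 applies to $v=M_s-M_1$, because $q\cdot v>0$ for $q$ in the cell of $s$. It gives continuous chord lengths $\lambda_s(R(p))$ for $p\in C_1$. At $p'$ we have $\lambda_2=0<\lambda_3$, and at $p''$ we have $\lambda_3=0<\lambda_2$.

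Hence the two lengths have a common value $\alpha$ at some $p$ between $p'$ and $p''$. It is positive because there is no triple tie. The three vectors $R(p)+\alpha(M_s-M_1)$ are zeros of $F$, so $R$ generates $M$.

For the converse, suppose $R$ is complete and, after relabeling, $R(e_1,j)$ is finite for some $j\ne1$. Take the strip mechanism with thresholds $(\frac12,1-\eta)$ and steps $(\eta,1)$, and let $\eta\to0$. In Eq. 1 we have $p^3\to e_1$, so
$$\alpha(1-\eta)=R(p^2,j)-R(p^3,j)$$
stays bounded. Both $D(p^3,p^2)$ and $D(p^2,p^1)$ are at most $\alpha\eta$, which tends to zero. By Lemma 2.3(2), the three posteriors have the same limit along a subsequence. This contradicts $p^1(1)<\frac12$. □

COROLLARY 4.3. *With three signals, the logarithmic rule is complete and strictly more expressive than every bounded rule.*

## 5. FOUR OR MORE SIGNALS

One might expect the logarithmic rule to keep its advantage as signals are added. We now show that with a fourth signal, no rule at all is strictly more expressive than a bounded one.

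### 5.1. Rigidity

Suppose $R$ must reproduce every mechanism of $R'$. We spend two signals on a tiny cell at a corner of the simplex. This forces one of the posteriors for $R$ into that corner, which determines the translation in Eq. 1 once the scale is known. A third signal determines the scale. The fourth is then free to trace out the whole rule. Some care is needed because $R$ may be infinite at the corner.

THEOREM 5.1. *Let $m\ge4$, let $R'$ be a bounded rule, and let $R$ be any rule. If $R\succeq R'$, then $R=\alpha R'+f$ for some $\alpha>0$ and $f\in\mathbb R^N$. The same holds if $\mathcal M(R')$ is only contained in the closure of $\mathcal M(R)$.*

PROOF. We assume the weaker hypothesis. Applying Theorem 3.1 to the two rows $0$ and $e_j-y(j)\mathbf 1$ gives the following.

(∗) For any interior $y$ and outcome $j$, there are interior $q,q'$ arbitrarily close to $y$ such that $R'(q')-R'(q)$ is a positive multiple of $e_j-y(j)\mathbf 1$.

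For interior $q$, put $g_q=R'(q)-R'(e_1)$. Strict propriety gives $g_q(1)<0$ and $q\cdot g_q>0$. Let $J=\{j:R(e_1,j)=-\infty\}$, and note that $1\notin J$.

*Step 1: forcing a posterior into the corner.* Fix distinct interior $q,q'$, and take interior $y_k\to e_1$. By (∗), there are $p_k,p_k'\to e_1$ with
$$R'(p_k)-R'(p_k')=c_k(e_1-y_k(1)\mathbf 1),\qquad c_k>0.$$
For large $k$, the rows $R'(p_k),R'(p_k'),R'(q),R'(q')$, followed by the scores of $m-4$ other distinct beliefs, form a mechanism in $\mathcal M(R')$. Choose a mechanism in $\mathcal M(R)$ within $\min(c_k,1)/k$ of it in every entry. Let $\alpha_k$ be its scale in Eq. 1, and let $P_k,Q_k,Q_k'$ be its posteriors for rows 1, 3, and 4.

Row 1 beats row 2 at $P_k$. So $P_k(1)\ge y_k(1)-2/k$, and $P_k\to e_1$. Moreover,
$$R(Q_k)=R(P_k)+\alpha_k(g_q+o(1)),\qquad R(Q_k')=R(P_k)+\alpha_k(g_{q'}+o(1)).\tag{3}$$
Pass to a subsequence with $Q_k\to Q$, $Q_k'\to Q'$, and $\alpha_k\to\alpha\in[0,\infty]$. Row 3 beats row 1 at $Q_k$, and row 4 beats row 3 at $Q'_k$. Hence
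$$Q\cdot g_q\ge0,\qquad Q'\cdot(R'(q')-R'(q))\ge0.\tag{4}$$

The first inequality gives $Q\ne e_1$. Therefore $R(Q,1)<R(e_1,1)$, and Eq. 3 rules out $\alpha=0$. Two cases remain.

(a) If $\alpha<\infty$, then
$$R(Q)=R(e_1)+\alpha g_q,\qquad R(Q')=R(e_1)+\alpha g_{q'}.\tag{5}$$
Infinite scores occur only at outcomes of probability zero, so $Q$ and $Q'$ vanish on $J$.

(b) If $\alpha=\infty$, then $R(Q',1)=-\infty$, so $Q'(1)=0$. Also, since $R$ is bounded above, every $i$ with $g_q(i)>0$ lies in $J$.

*Step 2: $J$ is empty.* Suppose first that $J=\{2,\dots,N\}$. Choose $q,q'$ by (∗) with $j=1$. Eq. 4 gives $Q'(1)\ge y(1)>0$, which excludes (b). But (a) gives $Q=e_1$, which we have also excluded.

If $J$ is any other nonempty set, pick $j\in J$ and $i\notin J\cup\{1\}$. Since $R'(e_i,i)>R'(e_1,i)$, we have $g_q(i)>0$ for $q$ near $e_i$. Choose $q,q'$ by (∗), with outcome $j$ and with $y$ near $e_i$. Then $g_q(i)>0$ excludes (b). Eq. 4 gives $Q'(j)\ge y(j)>0$, which excludes (a). So $J$ is empty.

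*Step 3: recovering the rule.* Every $g_q$ has a positive coordinate, so (b) never occurs. Thus Eq. 5 holds for every pair $q\ne q'$, with some $\alpha\in(0,\infty)$.

By Lemma 2.3(1), for each $q$ at most one $\alpha>0$ makes $R(e_1)+\alpha g_q$ a score vector of $R$. Any two beliefs share this value, so it is a constant. Put $f=R(e_1)-\alpha R'(e_1)$. Then $\alpha R'(q)+f$ is a score vector of $R$ for every interior $q$.

Fix $q$ and write $\alpha R'(q)+f=R(Q)$. Propriety of $R$ gives $Q\cdot R'(q)\ge Q\cdot R'(r)$ for every interior $r$. Letting $r\to Q$ and using strict propriety of $R'$, we get $Q=q$. So $R=\alpha R'+f$ on the interior, and by continuity on all of $\Delta$. □

COROLLARY 5.2. *For $m\ge4$, two bounded rules are incomparable unless they are positive-affine transformations of each other. Every bounded rule is incomparable with every steep rule.*

PROOF. It remains only to show that a bounded rule cannot dominate a steep one. By Theorem 4.2, some three-row mechanism is generated by the steep rule and not by the bounded one. Append the steep rule's scores at $m-3$ further interior beliefs to the three score vectors that generate it. The bounded rule does not generate the result. □

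Corollary 4.3 shows that Theorem 5.1 needs four signals. The hypothesis that $R'$ is bounded cannot be dropped either. Adding a small smooth bump, supported in the interior, to the negative entropy gives a new rule to which the next result applies.

PROPOSITION 5.3. *Let $N=m$. A rule that agrees with the logarithmic rule near the boundary of $\Delta$ is at least as expressive as the logarithmic rule.*

PROOF. Let $A_\alpha$ have entries $e^{\alpha M_s(j)}$. The logarithmic rule generates $M$ exactly when $A_\alpha w=\mathbf 1$ for some $\alpha>0$ and $w>0$. The posteriors are then $p^s(j)=w(j)e^{\alpha M_s(j)}$. It suffices to bring all of them arbitrarily close to the boundary.

For each $s$ there are $t,j$ with $M_s(j)<M_t(j)$, and $p^s(j)\le e^{\alpha(M_s(j)-M_t(j))}$. So we are done if the feasible scales are unbounded.

Otherwise, take solutions with $\alpha$ tending to its supremum $\alpha^*$. The vectors $w$ are bounded, so a subsequence converges to some $w^*\ge0$. If $w^*$ has a zero coordinate, we are done. If $w^*>0$, then $A_{\alpha^*}$ is singular, since otherwise a positive solution would persist beyond $\alpha^*$. Move $w^*$ along the kernel until a coordinate is almost zero. □

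### 5.2. How Many Rules Are Needed?

We first check that each mechanism comes from some rule. Frongillo and Witkowski [2017, Section 6] ask for an explicit strictly proper construction. The one below follows familiar interpolation arguments for convex functions [Chiappori and Rochet 1987; Taylor et al. 2017]. We will also need it to be stable under perturbation. We use the notation of Section 2.4.

LEMMA 5.4. *Let $(\ell_s)$ be an extended mechanism, and let $U_s$ be nonempty open sets on which $\ell_s$ is uniquely maximal. For any $p^s\in U_s$, there is a smooth extended rule $H$, of at most linear growth, whose tangent at $p^s$ is $\ell_s$. If $m\le d+2$, the $p^s$ can be chosen so that $H$ generates all sufficiently close mechanisms, with sites in any prescribed neighborhoods of the $p^s$.*

PROOF. Let $\varphi(p)=\sqrt{1+|p|^2}$, with tangent $\tau_s$ at $p^s$. For small $\varepsilon>0$, the convex function $\max_t(\ell_t-\varepsilon\tau_t)$ equals $\ell_s-\varepsilon\tau_s$ near $p^s$. Convolve it with an even smooth probability density of small support, which leaves it unchanged near each $p^s$, and add $\varepsilon\varphi$. The result $H$ has positive definite Hessian and equals $\ell_s+\varepsilon(\varphi-\tau_s)$ near $p^s$. This proves the first claim.

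If $m\le d+2$, choose the $p^s$ in turn so that the points $(p^s,\ell_s(p^s))\in\mathbb R^{d+1}$ are affinely independent. This is possible because the affine hull of the earlier points has dimension at most $d$. If it contained the graph of $\ell_s$ over $U_s$, it would equal the graph of $\ell_s$, which passes strictly below the first point.

Now consider the map $(q^1,\dots,q^m,\beta,f)\mapsto(\beta T_{q^s}+f)_s$ at $(p^1,\dots,p^m,1,0)$. Since the Hessian is invertible, varying $q^s$ changes row $s$, to first order, by any affine function that vanishes at $p^s$. By affine independence, varying $\beta$ and $f$ changes the $m$ values $\ell_s(p^s)$ arbitrarily. The derivative is therefore surjective, and the implicit function theorem gives the second claim. □

THEOREM 5.5. *Let $m\ge4$. Every finite family of rules misses a nonempty open set of mechanisms. Some countable family generates all mechanisms if and only if $m\le N+1$.*

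PROOF. Take a strip mechanism whose first thresholds are $\frac13-\eta,\frac13,\frac23$, with $c_3=\eta$ and all other steps equal to 1. Suppose a finite family generates a dense set. Then, along a sequence $\eta\to0$, one rule $R$ generates mechanisms $\tilde M$ within $\eta^2$ of these. Their posteriors satisfy
$$p^2(1)\to\tfrac13,\qquad p^3(1)\ge\tfrac13-o(1),\qquad p^4(1)\ge\tfrac23-o(1).$$

The score $R(\cdot,1)$ is bounded on $\{p(1)\ge\frac14\}$, and $R(p^3,1)-R(p^2,1)=\alpha(\frac23+o(1))$. So $\alpha$ is bounded. It follows that
$$D(p^2,p^3)=\alpha\,p^2\cdot(\tilde M_2-\tilde M_3)\to0,\qquad D(p^3,p^4)=\alpha\,p^3\cdot(\tilde M_3-\tilde M_4)\to0.$$
By Lemma 2.3(2), $p^2$ and $p^4$ have the same limit along a subsequence, a contradiction.

If $m\le N+1$, apply Lemma 5.4 with the $U_s$ inside $\Delta$. Every mechanism has a neighborhood generated by one bounded rule, and countably many of these neighborhoods cover all mechanisms.

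Finally, the finite score vectors of a rule lie in $\{u-F(u)\mathbf 1:u\perp\mathbf 1\}$, a Lipschitz image of $\mathbb R^{N-1}$. So $\mathcal M(R)$ lies in a locally Lipschitz image of a space of dimension $m(N-1)+N+1$. If $m>N+1$, this is less than $mN$, and $\mathcal M(R)$ has measure zero. □

## 6. A COMPLETE RULE ON THE AFFINE HULL

The obstructions in Section 5 rely on posteriors staying in a compact set. On the affine hull, the quadratic rule is still incomplete for four signals [Frongillo and Witkowski 2017, Figure 7]. We now show that it can be repaired.

The idea is to plant copies of the functions from Lemma 5.4 far from the origin. If the cells of a mechanism all extend along a common line, we slide the sites along that line until they reach a suitable copy. For this, the copies must block every line of sight, as in the orchard problem of Pólya [1918].

LEMMA 6.1. *For any $\rho,\delta,r_0>0$, there is a finite set $Z\subset\mathbb R^d$ of points of norm at least $r_0$, pairwise at least $3\rho$ apart, such that every line through the origin passes within $\delta$ of $Z$.*

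PROOF. Take a maximal $\delta/(2r)$-separated set of unit vectors. By comparing volumes, each has fewer than $K$ others within distance $3\rho/r$, where $K$ does not depend on $r$. Color the vectors greedily with colors $1,\dots,K$, so that vectors of the same color are at least $3\rho/r$ apart. For a vector $u$ of color $j$, put $(r+3\rho j)u$ in $Z$. If $r\ge\max(r_0,3\rho K)$, all norms lie in $[r,2r]$, and the claims follow. □

THEOREM 6.2. *If $m\le N+1$, there is a smooth extended rule that is quadratic on $\Delta$ and generates every extended mechanism. If $m>N+1$, the mechanisms generated by any extended rule have measure zero.*

PROOF. The second claim is the dimension count of Theorem 5.5. Indeed, the tangents of $G$ are the functions $p\mapsto x\cdot p-G^*(x)$, where $x$ ranges over the open set $\nabla G(\mathbb R^d)$, and the convex conjugate $G^*$ is locally Lipschitz there. Assume now that $m\le d+2$.

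*Step 1: patches.* Fix an extended mechanism, and take $H$ from Lemma 5.4 with nonzero sites $p^s$. Let $H_0$ be $H$ minus its tangent at 0, so that $H_0>0$ away from 0. Choose $C$ with $CH_0(p^s)>|p^s|^2+2$ for all $s$.

Let $\theta$ be smooth and convex, with $\theta(t)=|t|$ for $|t|\ge\frac12$. The smoothed maximum $\mu(a,b)=\frac12(a+b+\theta(a-b))$ is convex and nondecreasing, is at least $\max(a,b)$, and commutes with adding a constant to both arguments. Hence
$$\psi(p)=\mu\big(|p|^2,\;CH_0(p)-1\big)$$
is smooth and strictly convex. It equals $CH_0-1$ near each $p^s$. It equals $|p|^2$ near 0 and, since $H_0$ grows at most linearly, for large $|p|$.

Measure distance between mechanisms by $\max_s(|x_s-x_s'|+|h_s-h_s'|)$. Passing to a countable subcover, we obtain open balls $\mathcal B_i$ of radii $\eta_i$ that cover all extended mechanisms, and functions $\psi_i=|p|^2+b_i$, with two properties:

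- The bump $b_i\ge0$ has compact support in an annulus $1/\rho_i<|p|<\rho_i$.
- Using sites in that annulus, $\psi_i$ generates every mechanism within distance $\eta_i$ of a member of $\mathcal B_i$.

*Step 2: the rule.* Start with $|p|^2$, and run through the indices so that each occurs infinitely often. At stage $k$, with index $i$, perform three operations. Each takes place outside a ball containing $\Delta$ and every region used so far.

1. Add $b_i(p-z)$ for all $z$ in a set $Z$ from Lemma 6.1. Use $\rho=\rho_i$ and $\delta=\eta_i/L_i$, where $L_i$ bounds the slopes $|x_s|$ on $\mathcal B_i$.
2. Add a dilated bump $r^2b_i(p/r)$, with $r\ge k$.
3. Reserve a spherical shell of width $k$ about the origin, on which nothing is added.

The supports are disjoint and locally finite. The resulting $G$ is smooth and locally strictly convex, hence strictly convex. Also $G\ge|p|^2$, with equality on $\Delta$.

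*Step 3: completeness.* Fix an extended mechanism $\ell_s(p)=x_s\cdot p-h_s$. Its slopes are distinct. There are three cases.

*Case 1: the slopes do not affinely span $\mathbb R^d$.* Take $u\ne0$ with $x_s\cdot u$ independent of $s$, and a ball $\mathcal B_i$ containing the mechanism. Some copy of $b_i$ is centered at $z=tu+e$ with $|e|\le\eta_i/L_i$. Up to a common constant, $\ell_s(z+q)$ equals $\ell_s(q)+x_s\cdot e$, so $\psi_i$ generates this translated mechanism. For $|q|<\rho_i$, the function $G(z+q)$ is $\psi_i(q)$ plus an affine function. So $G$ generates $(\ell_s)$.

*Case 2: each slope is a vertex of the convex hull of the slopes.* The linear functions $x_s\cdot p$ then form an extended mechanism, which lies in some $\mathcal B_i$. For all large $r$, the function $\psi_i$ generates the mechanism $\ell_s(rq)/r=x_s\cdot q-h_s/r$. For arbitrarily large $r$, we have $G(p)=r^2\psi_i(p/r)$ on the dilated annulus. So $G$ generates $(\ell_s)$.

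*Case 3: the slopes span, and one lies in the convex hull of the others.* Then $m=d+2$. After relabeling, $x_m=\sum_{s<m}\gamma_sx_s$ for a probability vector $\gamma$, and $x_1,\dots,x_{d+1}$ are affinely independent.

Put $a_s=\ell_m-\ell_s$ for $s<m$. The function $\sum_s\gamma_sa_s$ is a constant $c$, and $c>0$ because $\ell_m$ is uniquely maximal somewhere. The map $p\mapsto(a_s(p))_s$ is an affine bijection onto the hyperplane $\gamma\cdot a=c$. For a probability vector $\sigma\in\mathbb R^{d+1}$ with $\gamma\cdot\sigma>0$, let $p(\sigma)$ be the point with $a(p)=c\sigma/(\gamma\cdot\sigma)$. Note that $|p(\sigma)|\to\infty$ as $\gamma\cdot\sigma\to0$.

On affine functions, define $F(\ell)=\max_{p\in\mathbb R^d}(\ell(p)-G(p))$. Since $G\ge|p|^2$ is strictly convex, the maximizer exists and is unique, so $F$ is convex and $C^1$. Its zeros are the tangents of $G$, and no three are collinear. Apply Lemma 4.1 at $T_p$ in the directions $-a_s$. On $\{p:a(p)\ge0\}$, it gives continuous functions $\lambda_s$ such that $T_p-\lambda_s(p)a_s$ is a tangent, and $\lambda_s(p)=0$ exactly when $a_s(p)=0$. It suffices to find $p$ where all $\lambda_s(p)$ equal some $\alpha>0$, for then every $T_p+\alpha(\ell_s-\ell_m)$ is a tangent.

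For the function $|p|^2$, the second point of tangency is the reflection of $p$ in $\{a_s=0\}$. The chord length is $\kappa_sa_s(p)$, where $\kappa_s=4/|x_m-x_s|^2$. These reflections change $|p|$ by a bounded amount. So if $r$ is the middle radius of a sufficiently wide reserved shell, then $\lambda_s(p)=\kappa_sa_s(p)$ whenever $|p|=r$ and $a(p)\ge0$. Choose such an $r>|p(\sigma^*)|$, where $\sigma^*_s\propto1/\kappa_s$.

Define a self-map $\Lambda$ of the simplex of vectors $\sigma$ by
$$\Lambda(\sigma)\propto\begin{cases}(\lambda_s(p(\sigma)))_s&\text{if }\gamma\cdot\sigma>0\text{ and }|p(\sigma)|\le r,\\(\kappa_s\sigma_s)_s&\text{otherwise.}\end{cases}$$
The two formulas agree when $|p(\sigma)|=r$, so $\Lambda$ is continuous. It maps each face into itself, so by a standard consequence of Brouwer's theorem it is onto. Take a preimage $\sigma$ of the barycenter. If the second formula applied, we would have $\sigma=\sigma^*$, to which the first formula applies. So the first formula applies to $\sigma$, and the $\lambda_s(p(\sigma))$ are equal and positive. □

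The cells of the tangents $T_{p^s}$ form the Bregman Voronoi diagram of the sites $p^s$, and every power diagram is the cell structure of a tuple of affine functions. Taking $m=d+2$, and padding smaller diagrams with extra rows whose sites are later discarded, we obtain the following.

COROLLARY 6.3. *For each $d\ge1$, there is one smooth strictly convex function on $\mathbb R^d$ whose Bregman Voronoi diagrams include every power diagram with at most $d+2$ nonempty cells.*

## 7. DISCUSSION AND CONCLUSION

We have compared continuous strictly proper scoring rules by the minimal mechanisms they generate. With two signals, all rules are equally expressive. With three, the logarithmic rule is a greatest element. With four or more, there is no greatest element, and every bounded rule is maximal. A designer who searches over belief models with the rule held fixed thus loses no nondegenerate mechanism, but from four signals on she always misses an open set of others.

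Several questions remain. For three signals, there is a gap between the necessary and the sufficient condition in Theorem 4.2. For four or more, Proposition 5.3 shows that inequivalent steep rules can be comparable, and we do not know the structure of that order. It would also be useful to know whether rigidity survives when posteriors must come from a common prior, or when mechanisms with the same cells are identified.

## A. PROOF OF LEMMA 2.3

PROOF. By continuity and propriety, $G(p)$ is the supremum of $p\cdot R(q)$ over interior $q$. So $G$ is convex and lower semicontinuous. A finite convex function on a polytope is upper semicontinuous [Rockafellar 1970, Theorem 10.2], so $G$ is continuous. It is strictly convex by strict propriety.

(1) The upper bound follows from compactness. The middle one of three collinear vectors cannot be uniquely optimal for any belief.

(2) Since $R$ is bounded above, $(p,q)\mapsto p\cdot R(q)$ is upper semicontinuous. So $D$ is lower semicontinuous, and $D(p,q)\le0$ forces $p=q$.

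(3) The subgradients of $F$ at $u$ are the maximizers, and the maximizer is unique by strict convexity. A finite convex function with a unique subgradient everywhere is $C^1$. The other claims follow from the definitions.

(4) Let $v\perp\mathbf 1$ and $q=p+tv$, with $t>0$ small. We have $q\cdot u\le G(q)$, $p\cdot u=G(p)$, and $p\cdot R(q)\le G(p)$. Therefore
$$t\,v\cdot u\le G(q)-G(p)\le t\,v\cdot R(q).$$
Divide by $t$ and let $t\to0$, for both $v$ and $-v$. This shows that $u-R(p)$ is a multiple of $\mathbf 1$. The multiple is zero because $p\cdot u=G(p)$.

(5) Suppose $p(j)=0$, and let $q=(1-t)p+te_j$. Then $G(q)\le(1-t)G(p)+tR(q,j)$, so $(G(q)-G(p))/t\to-\infty$ as $t\to0$. Hence $p$ does not maximize $p\cdot u-G(p)$ for any $u$. □
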